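\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\EW}{\mathrm{EW}}
\newcommand{\tp}{\mathsf{T}}

\title{Online Learning of Quantum States with the Logarithmic Loss against Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of quantum states with the logarithmic loss when the adversary has a quantum memory and can measure across rounds. The minimax regret over $T$ rounds is then the logarithm of the least $c$ for which one state $\omega$ satisfies $\rho^{\otimes T}\le c\,\omega$ for every comparator $\rho$. For any compact comparator class of affine dimension $n$, we show that it equals the Bures metric entropy at scale $\sqrt{n/T}$ up to an additive $O(n)$, and that it is at most $(n/2)\log(1+T/n)+8n$. The constants do not depend on the dimension of the Hilbert space. For any fixed convex class, and any fixed regular analytic family of full-rank states, we determine it up to $o(1)$. The result is Rissanen's formula, with the Jeffreys density replaced by a determinant version of the Holevo bound. The upper bounds are attained by exponential weights with priors that may leave the comparator class. This is necessary: on some convex classes, every learner confined to the class has regret at least $(n-1)\log(T/4n)$.
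\end{abstract}

\section{Introduction}

Let $\D_d$ be the set of quantum states of a $d$-dimensional system, that is, of positive semi-definite matrices in $\C^{d\times d}$ of trace one. Fix a compact \emph{comparator class} $\K\subseteq\D_d$. Physicist and Reality play the following game.
\begin{itemize}
\item The game lasts $T$ rounds. Reality has a finite-dimensional quantum memory, initially empty.
\item Round $t$ has three steps.
\begin{enumerate}
\item Physicist supplies a new $d$-dimensional system and announces the joint state $\omega_t$ of the $t$ systems supplied so far. It must extend $\omega_{t-1}$.
\item Reality announces a completely positive map from the new system and its memory to a new memory. Let $p_t(\omega)$ be the trace of the output of the first $t$ maps on input $\omega$, with $p_0=1$.
\item Physicist pays $-\log\bigl(p_t(\omega_t)/p_{t-1}(\omega_{t-1})\bigr)$.
\end{enumerate}
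\item Physicist competes with the best source of independent copies of a state in $\K$:
\[
\mathrm{Regret}_T\coloneqq-\log p_T(\omega_T)+\max_{\rho\in\K}\log p_T(\rho^{\otimes T}).
\]
Reality must keep the last term finite.
\end{itemize}
If Reality never uses its memory and $\omega_t=\rho_1\otimes\dots\otimes\rho_t$, the loss is $-\log\tr(A_t\rho_t)$ for some $A_t\ge0$. With $\K=\D_d$, this is online learning of quantum states with the logarithmic loss (LL-OLQS) \cite{Lin,Zimmert,Tseng}. Memory adds the possibility that the data come from entangled measurements.

The game has a simple value. We always have $p_T(\cdot)=\tr(A\,\cdot)$ for some $A\ge0$. Moreover, Reality can realize any $A$ after seeing $\omega_T$, by storing the systems until the last round. The minimax regret is therefore
\begin{equation}\label{eq_value}
R_T(\K)=\log S_T(\K),\qquad S_T(\K)\coloneqq\min\{\tr\Omega:\ \Omega\ge\rho^{\otimes T}\text{ for all }\rho\in\K\}.
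\end{equation}
We call the strategy $\omega_t=\int\sigma^{\otimes t}\du\pi(\sigma)$ \emph{exponential weights} with prior $\pi$, since against a memoryless Reality it incurs the same losses as the usual method of that name. It requires no entanglement. Let $R_T^{\EW}(\K)=\log S_T^{\EW}(\K)$ be the infimum of its worst-case regret over all priors on $\D_d$. Clearly $R_T\le R_T^{\EW}$.

For commuting states, $S_T$ is the Shtarkov sum of universal coding \cite{Shtarkov}. Rissanen \cite{Rissanen} showed that a regular $n$-parameter model with Fisher information $J$ has minimax regret
\begin{equation}\label{eq_rissanen}
\frac n2\log\frac T{2\pi}+\log\int\sqrt{\det J(x)}\du x+o(1).
\end{equation}
The formula also holds on the whole probability simplex \cite{XieBarron}, where it gives the minimax regret of online portfolio selection \cite{OC}.

For LL-OLQS, exponential weights has regret $O(d^2\log T)$ \cite{Zimmert}. Tseng, Chen, Xiao, and Li \cite{Tseng} obtained $O(d^2\log(d+T))$ in polynomial time by regularizing with a volumetric barrier, and asked for the minimax rate. Li and Tseng \cite{LiTseng} ruled out smaller powers of $d$, and Senge \cite[Section 10.30.21]{Senge} reports the lower bound $\frac{d^2-1}2\log T-O_d(1)$. The upper bounds just mentioned use the convexity of the cumulative loss. This is lost once Reality has memory.

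Results on \eqref{eq_value} come mostly from representation theory. The postselection technique \cite{CKR} gives $S_T(\D_d)\le\binom{T+d^2-1}{T}$. It has constrained versions \cite{FawziRenner,LancienWinter}, with exponents that also depend on $d$. Hayashi \cite{Hayashi} used Schur--Weyl duality to solve the relative-entropy analogue of \eqref{eq_value} up to $o(1)$ for the class of all states. The coefficient $n/2$ is also known for the different task of compressing $\rho^{\otimes T}$ approximately in trace distance \cite{YBCH}. For a general class of affine dimension $n$, the only $d$-independent bound we know is the dimension count
\begin{equation}\label{eq_count}
S_T(\K)\le\binom{T+n}{n}.
\end{equation}
It follows from the Minkowski--Radon inequality, taking $\omega_T$ to be the centroid of the convex hull of the states $\rho^{\otimes T}$. Its logarithm grows twice as fast as \eqref{eq_rissanen}. What is the minimax regret of a class that is neither commutative nor symmetric?

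Our first answer holds at every horizon. Let $\N(\K,r)$ be the largest number of states in $\K$ with pairwise Bures distances greater than $r$.

\begin{theorem}\label{thm_finite}
Let $\K\subseteq\D_d$ be compact, with affine hull of dimension $n\ge1$. For all $d$ and $T$,
\[
\log\N\bigl(\K,\sqrt{n/T}\bigr)-7n\ \le\ R_T(\K)\ \le\ R_T^{\EW}(\K)\ \le\ \log\N\bigl(\K,\sqrt{n/T}\bigr)+11n .
\]
Moreover, $R_T^{\EW}(\K)\le\frac n2\log(1+T/n)+8n$.
\end{theorem}

The last bound is tight up to $O(n)$ for diagonal states (Appendix \ref{app_simplex}).

Our second answer is exact in the limit. For a family of positive definite states $\rho_x$ with $x\in\R^n$, define the \emph{Holevo density}
\begin{equation}\label{eq_h}
h(x)\coloneqq\max\Bigl\{\bigl|\det[\tr(X_j\,\partial_i\rho_x)]_{i,j}\bigr|:\ X_1,\dots,X_n\text{ Hermitian},\ [\tr(\rho_xX_iX_j)]_{i,j}\le I\Bigr\}.
\end{equation}
The states in the relative interior of a convex class have a common support, which contains the support of every state in the class. We always restrict to this subspace, so these states are positive definite. The restriction does not change $S_T$.

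\begin{theorem}\label{thm_exact}
Let $\K=\{\rho_x:x\in\Theta\}\subseteq\D_d$, where $\Theta\subset\R^n$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The set $\Theta$ is a convex body, and $x\mapsto\rho_x$ is affine and injective.
\item[(b)] The set $\Theta$ is compact and has positive volume, and $x\mapsto\rho_x$ is an injective real-analytic immersion of an open neighborhood of $\Theta$ into the positive definite states.
\end{enumerate}
Then, for fixed $\K$ and $T\to\infty$, both $R_T(\K)$ and $R_T^{\EW}(\K)$ equal
\[
\frac n2\log\frac T{2\pi}+\log\int_\Theta h(x)\du x+o(1).
\]
In case (a), the integral is at most $\pi^{(n+1)/2}/\Gamma(\frac{n+1}2)$, its value for the diagonal states in $\D_{n+1}$.
\end{theorem}

Case (a) makes no assumption on the boundary. It covers, for example, separable states, states with a prescribed marginal, and mixtures of finitely many given states.

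Call a strategy \emph{proper} if $\omega_T$ is always a mixture of products of states in $\K$. The bound \eqref{eq_count} is attained by a proper strategy, whereas our priors may put mass outside $\K$. This accounts for essentially the whole factor of two.

\begin{theorem}\label{thm_proper}
For every $n\ge2$, there is a compact convex class $\K\subset\D_{2^n}$ of dimension $n$ on which every proper strategy has worst-case regret at least $(n-1)\log\frac T{4n}$, for every $T$.
\end{theorem}

There are two obstacles to the upper bounds. The first is that \eqref{eq_value} asks for an operator inequality. Reality may select an event of exponentially small probability, so a Gaussian approximation in trace distance does not by itself suffice. We write states as $\psi\psi^*$ and let the parameter of $\psi$ be complex. The probability of any event becomes the squared norm of a holomorphic function, and the sub-mean value inequality yields the operator inequality.

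The second obstacle is the boundary, where $h$ can blow up and the rank of the states can drop. We control it with the equilibrium measure of a convex body \cite{BLMR}, which we show gives mass at least $(r/16)^n$ to every Bures ball of radius $r\le1$.

We end with the scope of the results. Our priors depend on $T$, and we make no claim of computational efficiency. The $o(1)$ term is not claimed to be uniform in $\K$. The upper bounds apply to a memoryless Reality as well, but the lower bounds use its memory.

\subsection{Notation}

We write $M^\tp$ for the transpose, $M^*$ for the adjoint, and $\re M$ for the entrywise real part of $M$. The operator, trace, and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. The Euclidean norm is $|\cdot|$, and $B^\circ$ is the polar of a set $B$. A POVM is a family of positive semi-definite matrices that sum, or integrate, to $I$.

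The fidelity is $F(\rho,\sigma)\coloneqq\|\sqrt\rho\sqrt\sigma\|_1$, and the Bures distance is $b\coloneqq\sqrt{2-2F}$. Appendix \ref{app_tools} states the results that we quote.

\section{The Holevo Density}\label{sec_holevo}

The Fisher information is the Hessian of the expected logarithmic loss. In the terminology of \cite{Tseng}, the logarithm of the integrand in \eqref{eq_rissanen} is thus the volumetric barrier of that loss. In the quantum case, the optimal observables for different parameters need not commute. Holevo's bound \cite{Holevo} accounts for this by requiring a real covariance matrix to dominate the complex matrix $[\tr(\rho X_iX_j)]$, and it is asymptotically attainable for quadratic losses \cite{YFG}. Definition \eqref{eq_h} keeps Holevo's constraint and replaces his trace criterion by a determinant.

\subsection{General Theory}

Fix $x$. Write $\rho=\rho_x>0$ and $D_i=\partial_i\rho_x$. The $D_i$ are traceless, and we assume they are linearly independent. For a tuple $X$ of Hermitian matrices, put
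\[
\Phi(X)\coloneqq[\tr(D_iX_j)]_{i,j},\qquad Z(X)\coloneqq[\tr(\rho X_iX_j)]_{i,j}.
\]
The maximum in \eqref{eq_h} is attained and positive. Replacing $X_j$ by $X_j-\tr(\rho X_j)I$ preserves $\Phi$ and decreases $Z$, so there is a \emph{centered} maximizer, with $\tr(\rho X_j)=0$. The matrix $Z(X)$ is linear and monotone in $\rho$, and nearby states lie between $(1\pm\varepsilon)\rho$. It follows that $h$ is continuous.

We need a dual description of $h$. A \emph{lift} is a tuple $l_1,\dots,l_n\in\C^{d\times d}$ such that
\[
l_j\sqrt\rho+\sqrt\rho\,l_j^*=2D_j .
\]
Its Gram matrix is $G\coloneqq[\tr(l_i^*l_j)]_{i,j}$. Minimizing over lifts is a standard way to compute the quantum Fisher information \cite{FujiwaraImai}. The first step of the proof below is the argument of Lewis \cite{Lewis}.

\begin{lemma}\label{lem_dual}
For every $\varepsilon>0$, there are a lift and a real positive definite matrix $M$ such that
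\[
\frac{\det\bigl((G+M)/2\bigr)}{\sqrt{\det M}}\le(1+\varepsilon)\,h(x).
\]
\end{lemma}

\begin{proof}
A linear change of parameters $C$ sends $G$ to $C^\tp GC$. If we transform $M$ in the same way, both sides are multiplied by $|\det C|$. We may therefore assume that a maximizer $X$ has $\Phi(X)=I$, so that $h(x)=1$.

Identify a Hermitian tuple $Y$ with the operator
\[
\mathbf Y\colon\C^n\to(\C^{d\times d},\|\cdot\|_2),\qquad c\mapsto\sum_jc_jY_j\sqrt\rho .
\]
Then $\mathbf Y^*\mathbf Y=Z(Y)$. By optimality and homogeneity, for $s>0$,
\[
\det\bigl(I+s\Phi(Y)\bigr)\le\|\mathbf X+s\mathbf Y\|^n\le(1+s\|\mathbf Y\|)^n .
\]
Hence $\tr\Phi(Y)\le n\|\mathbf Y\|$. The real Hahn--Banach theorem gives an operator $\mathbf L\colon\C^n\to\C^{d\times d}$ with $\|\mathbf L\|_1\le n$ and $\re\tr(\mathbf L^*\mathbf Y)=\tr\Phi(Y)$ for all $Y$. This identity says that the columns of $\mathbf L$ form a lift. In particular, $\re(\mathbf L^*\mathbf X)=\Phi(X)=I$.

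Take a singular value decomposition $\mathbf L=\sum_ks_ku_kv_k^*$ with $s_k>0$. We have
\[
n=\sum_ks_k\re(u_k^*\mathbf Xv_k)\le\sum_ks_k\le n .
\]
As $\|\mathbf X\|\le1$, equality forces $\mathbf X^*u_k=v_k$ for all $k$. Thus $\mathbf L^*\mathbf X=\sum_ks_kv_kv_k^*=G^{1/2}$, and
\[
G^{1/2}=I+H
\]
with $H$ Hermitian and purely imaginary. Since $H^\tp=-H$, its eigenvalues $\beta_1,\dots,\beta_n$ are symmetric about zero. Since $I+H\ge0$, they lie in $[-1,1]$.

For $\eta>0$, the matrix $M\coloneqq(1+2\eta)I-H^2$ is real and positive definite, and $(G+M)/2=(1+\eta)I+H$. Therefore
\[
\frac{\det\bigl((G+M)/2\bigr)^2}{\det M}=\prod_{k=1}^n\frac{(1+\eta)^2-\beta_k^2}{1+2\eta-\beta_k^2}\le\Bigl(1+\frac\eta2\Bigr)^n .
\]
Choose $\eta$ small.
\end{proof}

\subsection{Comparison with the Fisher Information}

Let $L_j$ be the Hermitian solution of $L_j\rho+\rho L_j=2D_j$, so that $\tr(\rho L_j)=0$. The quantum Fisher information is $J_x\coloneqq\re Z(L)$. For $v\in\C^n$, write $L_v=\sum_jv_jL_j$, and similarly $D_v$ and $X_v$. If $v$ is real and $(e_k)$ is an orthonormal eigenbasis of $L_v$, a direct calculation gives the identity of Braunstein and Caves \cite{BC}:
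\begin{equation}\label{eq_bc}
v^\tp J_xv=\tr(\rho L_v^2)=\sum_k\frac{(e_k^*D_ve_k)^2}{e_k^*\rho e_k}.
\end{equation}

\begin{lemma}\label{lem_fisher}
We have $h(x)\le\sqrt{\det J_x}$. Equality holds if $Z(L)$ is real, and in particular for commuting or real families.
\end{lemma}

\begin{proof}
Let $X$ be feasible, and let $v,c\in\R^n$ with $|c|=1$. By the Cauchy--Schwarz inequality,
\[
v^\tp\Phi(X)c=\re\tr(\rho L_vX_c)\le\sqrt{v^\tp J_xv}.
\]
Hence $\Phi(X)\Phi(X)^\tp\le J_x$. If $Z(L)$ is real, the tuple $X_j=\sum_i(J_x^{-1/2})_{ij}L_i$ is feasible and gives equality.
\end{proof}

So Theorem \ref{thm_exact} reduces to \eqref{eq_rissanen} for commuting states. The next example, proved in Appendix \ref{app_full}, shows that the inequality can be strict.

\begin{proposition}\label{prop_full}
Give $\D_d$ coordinates that are orthonormal for the Hilbert--Schmidt inner product. At a state with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$,
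\[
h=(d\,\lambda_1\cdots\lambda_d)^{-1/2}\prod_{i=1}^d\lambda_i^{-(d-i)} .
\]
In particular, $R_T(\D_2)=\frac32\log\frac T{2\pi}+\log\bigl(2\pi(4-\pi)\bigr)+o(1)$.
\end{proposition}

\section{Proof of Theorem \ref{thm_finite}}\label{sec_finite}

Parameterize the convex hull of $\K$ affinely by a convex body $\Theta\subset\R^n$, and write $b(x,y)$ for $b(\rho_x,\rho_y)$. For $y\in\Theta$ and $r>0$, let
\[
B(y,r)\coloneqq\{x\in\Theta:b(x,y)\le r\}.
\]
Since $b^2$ is continuous and jointly convex, $B(y,r)$ is a convex body, and
\begin{equation}\label{eq_homothety}
b\bigl(y,y+s(x-y)\bigr)\le\sqrt s\;b(y,x),\qquad0\le s\le1 .
\end{equation}
Note that $S_T^{\EW}(\K)$ is the infimum of the total mass of the measures $\nu$ that satisfy $\int\sigma^{\otimes T}\du\nu\ge\rho^{\otimes T}$ for all $\rho\in\K$. It is therefore subadditive under unions of classes.

\subsection{Algorithm}

Fix $r>0$. Choose $\N(\K,r)$ points of $\K$ with pairwise distances greater than $r$. By maximality, the balls of radius $r$ around them cover $\K$. We call these balls \emph{cells}. Physicist uses exponential weights, with the law of the following random state as the prior.
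\begin{itemize}
\item Draw a cell $B$ uniformly, and then draw $x$ uniformly from $B$.
\item Draw $z$ uniformly from the complex ellipsoid $E_x\coloneqq\{z\in\C^n:z^*J_xz\le16r^2\}$.
\item With $L_z$ computed at $x$, output
\[
\sigma_{x,z}\coloneqq\frac{\psi_x(z)\psi_x(z)^*}{\|\psi_x(z)\|_2^2},\qquad\psi_x(z)\coloneqq\bigl(I+\tfrac12L_z\bigr)\sqrt{\rho_x}.
\]
\end{itemize}

\subsection{Regret Analysis}

The regret is at most the regret on one cell plus the logarithm of the number of cells. We bound these separately.

\subsubsection{Bounding the Regret on a Cell}

\begin{lemma}\label{lem_cell}
Let $\omega_B$ be the mean of $\sigma_{x,z}^{\otimes T}$ given the cell $B$. For every $y\in B$,
\[
\rho_y^{\otimes T}\le8^n(1+8r^2)^T\omega_B .
\]
\end{lemma}

\begin{proof}
As in Blum and Kalai's analysis of universal portfolios \cite{BK}, consider a shrunken copy of the cell. The set $B'\coloneqq(y+B)/2$ lies in $B$ and has volume $2^{-n}\vol B$. Take $x=(y+y')/2$ in its interior, with $y'\in B$, and put $v=y-x$.

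Let $p$ and $q$ be the outcome distributions of $\rho_y$ and $\rho_{y'}$ in an eigenbasis of $L_v$. By \eqref{eq_bc} and Theorem \ref{thm_fc},
\[
v^\tp J_xv=\sum_k\frac{(p_k-q_k)^2}{2(p_k+q_k)}\le\sum_k(\sqrt{p_k}-\sqrt{q_k})^2\le b(y,y')^2\le4r^2 .
\]
So $v+\frac12E_x\subseteq E_x$. Because the parameterization is affine,
\[
\psi_x(v)\psi_x(v)^*=\rho_x+D_v+\tfrac14L_v\rho_xL_v\ge\rho_y .
\]
This inequality is preserved by tensor powers.

Fix $a\in(\C^d)^{\otimes T}$. The row vector $f(z)\coloneqq a^*\psi_x(z)^{\otimes T}$ is holomorphic in $z$. The sub-mean value inequality on $v+\frac12E_x$ gives
\[
a^*\rho_y^{\otimes T}a\le|f(v)|^2\le\frac{4^n}{\vol E_x}\int_{E_x}|f(z)|^2\du z .
\]
Here $|f(z)|^2=\|\psi_x(z)\|_2^{2T}\,a^*\sigma_{x,z}^{\otimes T}a$. Since $Z(L)\le Z(L)+Z(L)^\tp=2J_x$, we have on $E_x$
\[
\|\psi_x(z)\|_2^2=1+\tfrac14z^*Z(L)z\le1+8r^2 .
\]
Thus $\rho_y^{\otimes T}$ is at most $4^n(1+8r^2)^T$ times the mean of $\sigma_{x,z}^{\otimes T}$ given $x$. Averaging over $x\in B'$ proves the lemma.
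\end{proof}

Consequently, for every $r>0$,
\begin{equation}\label{eq_cover}
R_T^{\EW}(\K)\le\log\N(\K,r)+n\log8+8Tr^2 .
\end{equation}
The choice $r=\sqrt{n/T}$ gives the first upper bound of Theorem \ref{thm_finite}.

\subsubsection{Bounding the Number of Cells}

A volume argument based on \eqref{eq_homothety} only gives $\N(\K,r)=O(1/r)^{2n}$. To halve the exponent we use a different measure. For $x$ in the interior of $\Theta$, let
\[
V_x\coloneqq\{v\in\R^n:\ \text{for some }a\in\R^n,\ x+a(\cos\theta-1)+v\sin\theta\in\Theta\text{ for all }\theta\}
\]
be the set of velocities at $x$ of inscribed ellipses. By Theorem \ref{thm_blmr},
\[
\mathrm d\mu(x)\coloneqq\frac{n!}{(2\pi)^n}\vol(V_x^\circ)\du x
\]
is a probability measure on $\Theta$.

\begin{lemma}\label{lem_ellipse}
Suppose that $\gamma(\theta)=x+a(\cos\theta-1)+v\sin\theta$ lies in $\Theta$ for all $\theta$, with $x$ an interior point. Then $v^\tp J_xv\le1$ and $b(x,\gamma(\theta))\le|\theta|/2$.
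\end{lemma}

\begin{proof}
For any finite POVM, the outcome probabilities along $\gamma$ have the form $p_k(\theta)=\alpha_k+\beta_k\cos(\theta-\theta_k)$, where $0\le\beta_k\le\alpha_k$ and $\sum_k\alpha_k=1$. Hence
\[
\dot p_k^2=\beta_k^2-(p_k-\alpha_k)^2\le p_k(2\alpha_k-p_k),\qquad\text{so}\qquad\sum_{k:\,p_k>0}\frac{\dot p_k^2}{p_k}\le1 .
\]
With \eqref{eq_bc}, this gives the first claim. It also shows that the piecewise smooth curve $(\sqrt{p_k(\theta)})_k$ has speed at most $1/2$. Theorem \ref{thm_fc} gives the second claim.
\end{proof}

\begin{lemma}\label{lem_ball}
For every $y\in\Theta$ and $0<r\le1$, we have $\mu(B(y,r))\ge(r/16)^n$.
\end{lemma}

\begin{proof}
Put $B=B(y,r)$, and let $x$ be an interior point of $(y+B)/2$. By \eqref{eq_homothety}, $b(x,y)\le r/\sqrt2$. Take $v\in V_x$, with ellipse $\gamma$, and set $\theta=0.58r$. Since $1/\sqrt2+0.29<1$, Lemma \ref{lem_ellipse} shows that $\gamma(\pm\theta)\in B$. Their difference $2v\sin\theta$ therefore lies in $B-B$. As $2\sin\theta\ge r$, we obtain
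\[
V_x\subseteq r^{-1}(B-B).
\]
By Theorem \ref{thm_volume}, the density of $\mu$ at $x$ is at least
\[
\frac{n!\,r^n}{(2\pi)^n}\vol\bigl((B-B)^\circ\bigr)\ge\frac{r^n}{2^n\vol(B-B)}\ge\frac{r^n}{8^n\vol B}.
\]
Integrate over $(y+B)/2$, which has volume $2^{-n}\vol B$.
\end{proof}

Balls of radius $r/2$ around points at pairwise distances greater than $r$ are disjoint. Hence $\N(\K,r)\le(32/r)^n$ for $r\le1$. Taking $r^2=n/(16(T+n))$ in \eqref{eq_cover}, we get
\[
R_T^{\EW}(\K)\le\frac n2\log\Bigl(1+\frac Tn\Bigr)+n\log1024+\frac n2\le\frac n2\log\Bigl(1+\frac Tn\Bigr)+8n .
\]

\subsection{Lower Bound}

\begin{lemma}\label{lem_doubling}
Let $k\ge1$. A ball $B=B(y,ks)$ contains at most $(4k)^{2n}$ points with pairwise distances greater than $s$.
\end{lemma}

\begin{proof}
For each such point $x$, the set $x+(4k)^{-2}(B-x)$ lies in $B$. By \eqref{eq_homothety}, it also lies in $B(x,s/2)$. These sets are therefore disjoint, and each has volume $(4k)^{-2n}\vol B$.
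\end{proof}

Let $r=\sqrt{n/T}$ and $N=\N(\K,4r)$. Choose $\rho_1,\dots,\rho_N\in\K$ with pairwise distances greater than $4r$. Fix $i$, and group the other states according to the interval $(4kr,4(k+1)r]$ containing their distance from $\rho_i$. Since $F\le\eu^{-b^2/2}$, Lemma \ref{lem_doubling} gives
\[
\sum_{j\ne i}F(\rho_i^{\otimes T},\rho_j^{\otimes T})\le\sum_{k\ge1}\bigl((4k+4)^2\eu^{-8k^2}\bigr)^n\le\frac12 .
\]
Let $(E_i)$ be the POVM of Theorem \ref{thm_pgm}. Any $\Omega$ feasible in \eqref{eq_value} satisfies
\[
\tr\Omega=\sum_i\tr(E_i\Omega)\ge\sum_i\tr(E_i\rho_i^{\otimes T})\ge N/2 .
\]
The balls of radius $4r$ around the $\rho_i$ cover $\K$, so Lemma \ref{lem_doubling} also gives $\N(\K,r)\le16^{2n}N$. Since $\log2+2n\log16\le7n$, Theorem \ref{thm_finite} follows. \qed

\section{Proof of Theorem \ref{thm_exact}}\label{sec_exact}

We identify sets of parameters with the corresponding classes of states. As $S_T\le S_T^{\EW}$, it suffices to prove
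\begin{equation}\label{eq_goal}
\limsup_{T\to\infty}\Bigl(\frac{2\pi}T\Bigr)^{n/2}S_T^{\EW}(\Theta)\le\int_\Theta h\le\liminf_{T\to\infty}\Bigl(\frac{2\pi}T\Bigr)^{n/2}S_T(\Theta),
\end{equation}
together with the bound on the integral. We treat case (b) first and deduce case (a) from it.

\subsection{Upper Bound for Analytic Families}

We use the following form of the sub-mean value inequality. It is the estimate behind the local holomorphic Morse inequalities \cite{Berman}. Appendix \ref{app_morse} contains a proof.

\begin{lemma}\label{lem_morse}
Let $\phi$ be a smooth real function on an open set $W\subseteq\C^n$. Suppose that $\Lambda\coloneqq[\partial^2\phi/\partial\bar z_i\partial z_j]$ is positive definite on a compact set $Q\subset W$. Then there is a sequence $\varepsilon_T\to0$ such that, for all $x\in Q$ and all vector-valued holomorphic $f$ on $W$,
\[
|f(x)|^2\eu^{-T\phi(x)}\le(1+\varepsilon_T)\Bigl(\frac T\pi\Bigr)^n\det\Lambda(x)\int_W|f|^2\eu^{-T\phi}.
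\]
\end{lemma}

Fix $\varepsilon>0$ and $x_0\in\Theta$, and write $\rho=\rho_{x_0}$. Take $l$, $G$, and $M$ from Lemma \ref{lem_dual}. Define
\[
N_j\coloneqq\rho^{-1/2}\Bigl(\tfrac12l_j-\partial_j\sqrt{\rho_x}\,\big|_{x=x_0}\Bigr),\qquad\psi(x)\coloneqq\sqrt{\rho_x}\,\exp\Bigl(\sum_j(x-x_0)_jN_j\Bigr).
\]
Both $(l_j)$ and $(2\partial_j\sqrt{\rho_x})$ are lifts at $x_0$, so $N_j+N_j^*=0$. Hence $\psi(x)\psi(x)^*=\rho_x$ for real $x$, and $\partial_j\psi(x_0)=l_j/2$.

The map $\psi$ is real-analytic. It extends to a nowhere vanishing holomorphic map on a complex neighborhood of $x_0$. There, set
\[
\sigma_z\coloneqq\frac{\psi(z)\psi(z)^*}{\|\psi(z)\|_2^2},\qquad\phi(z)\coloneqq\log\|\psi(z)\|_2^2+\frac12(\im z)^\tp M(\im z).
\]
The function $\phi$ vanishes at real points. At $x_0$, its complex Hessian is given by
\[
w^*\Lambda(x_0)w=\frac14\Bigl(w^*Gw-\Bigl|\sum_jw_j\tr(\sqrt\rho\,l_j)\Bigr|^2+w^*Mw\Bigr).
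\]
So $M/4\le\Lambda(x_0)\le(G+M)/4$. Choose a real neighborhood $U$ of $x_0$ and $\delta>0$ such that $\psi$ is defined on $U+\iu\{|y|<\delta\}$ and, on $U$,
\[
\Lambda>0,\qquad\det\Lambda\le(1+\varepsilon)4^{-n}\det(G+M),\qquad h(x_0)\le(1+\varepsilon)h .
\]

Let $Q\subset O\subseteq U$, with $Q$ compact and $O$ open. Apply Lemma \ref{lem_morse} on $W=O+\iu\{|y|<\delta\}$ to $f(z)=a^*\psi(z)^{\otimes T}$, for every vector $a$. For large $T$ and all $x\in Q$, we obtain
\[
\rho_x^{\otimes T}\le(1+\varepsilon)^2\Bigl(\frac T{4\pi}\Bigr)^n\det(G+M)\int_W\sigma_z^{\otimes T}\,\eu^{-T(\im z)^\tp M(\im z)/2}\du z .
\]
This exhibits the prior: the real part of the parameter is uniform, and its imaginary part is a truncated Gaussian. The total mass on the right is at most
\[
(1+\varepsilon)^2\Bigl(\frac T{4\pi}\Bigr)^n\det(G+M)\,\frac{(2\pi/T)^{n/2}\vol O}{\sqrt{\det M}}\le(1+\varepsilon)^3\Bigl(\frac T{2\pi}\Bigr)^{n/2}h(x_0)\vol O .
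\]
Let $T\to\infty$, and then let $\vol O$ decrease to $\vol Q$. For every compact $Q\subset U$,
\[
\limsup_{T\to\infty}\Bigl(\frac{2\pi}T\Bigr)^{n/2}S_T^{\EW}(Q)\le(1+\varepsilon)^4\int_Qh .
\]
By compactness, a sufficiently fine grid cuts $\Theta$ into finitely many compact pieces with null overlaps, each contained in one such neighborhood $U$. Subadditivity and $\varepsilon\to0$ give the first inequality in \eqref{eq_goal}.

\subsection{Lower Bound for Analytic Families}

Reality measures the sample means of the optimal observables jointly, in the manner of Arthurs and Kelly \cite{AK}. The ancilla that makes their second moments real is Holevo's device \cite{Holevo}.

\begin{lemma}\label{lem_measure}
Let $x_0\in\Theta$ and $0<\varepsilon<1$. There are a neighborhood $U$ of $x_0$, a smooth injective map $m\colon U\to\R^n$, and, for each $N$, a POVM $(E_{N,a})_{a\in\R^n}$ on $N$ copies, such that for all $x\in U$,
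\[
|\det m'(x)|\,\lim_{N\to\infty}\tr\bigl(\rho_x^{\otimes N}E_{N,\sqrt Nm(x)}\bigr)\ge(1-\varepsilon)(2\pi)^{-n/2}h(x).
\]
\end{lemma}

\begin{proof}
Let $X$ be a centered maximizer in \eqref{eq_h} at $x_0$. In $\C^{n+1}$, choose a unit vector $e$ and vectors $w_1,\dots,w_n\perp e$ with Gram matrix $I-Z(X)$. Put
\[
\tilde\rho_x\coloneqq\rho_x\otimes ee^*,\qquad Y_j\coloneqq X_j\otimes I+I\otimes(w_je^*+ew_j^*).
\]
Define $m_j(x)\coloneqq\tr(\tilde\rho_xY_j)=\tr(\rho_xX_j)$ and
\[
C_x\coloneqq\bigl[\tr(\tilde\rho_xY_iY_j)-m_i(x)m_j(x)\bigr]_{i,j}.
\]
Then $C_{x_0}=I$ and $|\det m'(x_0)|=h(x_0)>0$. In particular, $m$ is injective near $x_0$.

Let $\chi$ be the indicator function of a cube in $\R^n$, normalized in $L^2$. Define
\[
A_a\coloneqq(2\pi)^{-n/2}\int\chi(p)\,\eu^{\iu p^\tp a}\exp\bigl(-\iu Y_p/\sqrt N\bigr)^{\otimes N}\du p,\qquad Y_p=\sum_jp_jY_j .
\]
By Plancherel's theorem, $\int A_a^*A_a\du a=I$. Compressing $A_a^*A_a$ to the ancilla vector $e^{\otimes N}$ gives the POVM $E_{N,a}$.

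For $a=\sqrt Nm(x)$, the phase $\eu^{\iu p^\tp a}$ has the effect of replacing $Y_j$ by $\hat Y_j=Y_j-m_j(x)I$. Therefore
\[
\tr(\rho_x^{\otimes N}E_{N,a})=(2\pi)^{-n}\iint\chi(p)\chi(q)\Bigl[\tr\bigl(\tilde\rho_x\,\eu^{\iu\hat Y_q/\sqrt N}\eu^{-\iu\hat Y_p/\sqrt N}\bigr)\Bigr]^N\du p\du q .
\]
The bracket has modulus at most one and equals
\[
1+\frac1N\Bigl(q^\tp C_xp-\tfrac12p^\tp C_xp-\tfrac12q^\tp C_xq\Bigr)+O(N^{-3/2}).
\]
By dominated convergence, the limit in the lemma exists and equals
\[
g(x)\coloneqq(2\pi)^{-n}\iint\chi(p)\chi(q)\exp\Bigl(q^\tp C_xp-\tfrac12p^\tp C_xp-\tfrac12q^\tp C_xq\Bigr)\du p\du q .
\]
At $x_0$ the kernel is $\eu^{-|p-q|^2/2}$, so $g(x_0)\to(2\pi)^{-n/2}$ as the cube grows. Fix a cube with $g(x_0)>(1-\varepsilon)(2\pi)^{-n/2}$. The lemma follows from the continuity of $g$, $m'$, and $h$.
\end{proof}

Intersect $\Theta$ with the slightly shrunken cubes of a fine grid. This gives finitely many pairwise disjoint compact sets $Q_k\subseteq\Theta$, each inside a neighborhood from Lemma \ref{lem_measure}, with $\sum_k\int_{Q_k}h\ge(1-\varepsilon)\int_\Theta h$. Denote the associated maps and POVMs by $m^k$ and $E^k_{N,a}$.

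The parameterization is injective, so the corresponding classes of states are at positive distances from one another. Tomography on a fixed number $T_0$ of copies therefore gives a POVM $(P_k)$ with $\tr(P_k\rho_x^{\otimes T_0})\ge1-\varepsilon$ for all $x\in Q_k$.

Put $N=T-T_0$, and let $\Omega$ be feasible in \eqref{eq_value}. Restricting the integrals and substituting $a=\sqrt Nm^k(x)$, we get
\begin{align*}
\tr\Omega&=\sum_k\int_{\R^n}\tr\bigl(\Omega\,(P_k\otimes E^k_{N,a})\bigr)\du a\\
&\ge(1-\varepsilon)N^{n/2}\sum_k\int_{Q_k}\tr\bigl(\rho_x^{\otimes N}E^k_{N,\sqrt Nm^k(x)}\bigr)\,\bigl|\det(m^k)'(x)\bigr|\du x .
\end{align*}
Fatou's lemma and Lemma \ref{lem_measure} give $\liminf(2\pi/T)^{n/2}S_T(\Theta)\ge(1-\varepsilon)^3\int_\Theta h$. Letting $\varepsilon\to0$ completes case (b).

\subsection{Convex Classes}

Now assume (a). Let $\kappa_n$ be the volume of the Euclidean unit ball. By Lemma \ref{lem_ellipse}, $V_x\subseteq\{v:v^\tp J_xv\le1\}$, so $\vol(V_x^\circ)\ge\kappa_n\sqrt{\det J_x}$. With Lemma \ref{lem_fisher} and $\mu(\Theta)=1$, this gives
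\[
\int_\Theta h\le\int_\Theta\sqrt{\det J_x}\du x\le\frac{(2\pi)^n}{n!\,\kappa_n}=\frac{\pi^{(n+1)/2}}{\Gamma(\frac{n+1}2)} .
\]
For the diagonal states in $\D_{n+1}$, parameterized by their first $n$ entries, $h=(x_1\cdots x_{n+1})^{-1/2}$. Dirichlet's integral shows that equality holds in that case.

For small $\delta>0$, let $\Theta_\delta$ and $\Sigma_\delta$ be the sets of points of $\Theta$ at Euclidean distance at least $\delta$ and at most $\delta$ from the boundary, respectively. Case (b) applies to $\Theta_\delta$. Since $S_T(\Theta)\ge S_T(\Theta_\delta)$, the second inequality in \eqref{eq_goal} follows by letting $\delta\to0$.

For the first inequality, let $r=\sqrt{n/T}$. Since $\|\rho-\sigma\|_1\le2b(\rho,\sigma)$, for large $T$ every ball $B(y,r/2)$ with $y\in\Sigma_\delta$ lies in $\Sigma_{2\delta}$. Lemma \ref{lem_ball} then gives $\N(\Sigma_\delta,r)\le(32/r)^n\mu(\Sigma_{2\delta})$. By Theorem \ref{thm_finite} and subadditivity,
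\[
\limsup_{T\to\infty}\Bigl(\frac{2\pi}T\Bigr)^{n/2}S_T^{\EW}(\Theta)\le\int_{\Theta_\delta}h+(32\eu^{11})^n\Bigl(\frac{2\pi}n\Bigr)^{n/2}\mu(\Sigma_{2\delta}).
\]
The measure $\mu$ is finite and absolutely continuous, so $\mu(\Sigma_{2\delta})\to0$ as $\delta\to0$. This proves Theorem \ref{thm_exact}. \qed

\section{Proof of Theorem \ref{thm_proper}}

\subsection{Construction}

Let $\sigma_X$ and $\sigma_Z$ be the two real Pauli matrices. Put $d=2^n$, $\gamma_0=I$, and
\[
\gamma_j\coloneqq\sigma_Z^{\otimes(j-1)}\otimes\sigma_X\otimes I_2^{\otimes(n-j)},\qquad1\le j\le n .
\]
The matrices $\gamma_1,\dots,\gamma_n$ are real, symmetric, and pairwise anticommuting, and they square to $I$. Our class consists of the states
\[
\rho_y\coloneqq\frac1d\Bigl(I+\sum_{j=1}^ny_j\gamma_j\Bigr),\qquad|y|\le1 .
\]

Reality processes the systems in pairs. Let $W\colon\C^{n+1}\to\C^d\otimes\C^d$ send the basis vector $e_j$ to $\sqrt{d/2}\,\mathrm{vec}(\gamma_j)$, for $0\le j\le n$. For unit vectors $y,y'$, write $(y+y')/2=\tau u$ with $|u|=1$ and $\tau\in[0,1]$. Then $\tau^2=(1+y^\tp y')/2$.

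For indices between $1$ and $n$, odd products of the $\gamma_j$ are traceless, and $\tr(\gamma_i\gamma_j\gamma_k\gamma_l)=d(\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Hence
\[
W^*(\rho_y\otimes\rho_{y'})W=\frac d2\bigl[\tr(\gamma_i\rho_{y'}\gamma_j\rho_y)\bigr]_{i,j=0}^n=\begin{pmatrix}\tau^2&\tau u^\tp\\ \tau u&\frac12(yy'^\tp+y'y^\tp)+(1-\tau^2)I\end{pmatrix}.
\]
Write $\hat u\coloneqq(1,u)$ and $\Pi\coloneqq0\oplus I_n$. For $y=y'$, this matrix is $\hat y\hat y^\tp$. In general, $\frac12(yy'^\tp+y'y^\tp)\le\tau^2uu^\tp$. Increasing the diagonal blocks, we obtain
\begin{equation}\label{eq_pair}
W^*(\rho_y\otimes\rho_{y'})W\le\tau\,\hat u\hat u^\tp+(1-\tau)\,2\Pi .
\end{equation}

The worst-case regret is nonnegative, so we may assume $T\ge4n$. Put $k=\lfloor T/2\rfloor$ and $j_*=\lfloor(k-n+2)/2\rfloor$. Let $q_1,\dots,q_m$ be a basis of the real harmonic polynomials on $\R^n$ of degree at most $j_*$. Choose them homogeneous and orthonormal for the uniform probability measure on the unit sphere. Then $\sum_iq_i^2=m$ on the sphere. Every homogeneous polynomial of degree $j_*$ agrees on the sphere with an element of their span. As $j_*+n-1\ge T/4$, it follows that
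\begin{equation}\label{eq_m}
m\ge\binom{j_*+n-1}{n-1}\ge\Bigl(\frac T{4n}\Bigr)^{n-1}.
\end{equation}
Let $f_i\in(\R^{n+1})^{\otimes k}$ be the symmetric tensor with $f_i^\tp\hat u^{\otimes k}=q_i(u)$ for all $u\in\R^n$.

\subsection{Regret Analysis}

\begin{lemma}\label{lem_harmonic}
Let $\omega$ be a mixture of products of $2k$ states in the class, and let $\tilde\omega\coloneqq(W^{\otimes k})^*\omega W^{\otimes k}$. Then $\sum_if_i^\tp\tilde\omega f_i\le m$.
\end{lemma}

\begin{proof}
By convexity, we may assume that $\omega$ is a product of states $\rho_y$ with $|y|=1$. Apply \eqref{eq_pair} to each pair and expand the tensor product into a convex combination. Since the $f_i$ are symmetric, it suffices to show that, for $0\le l\le k$ and unit vectors $u_1,\dots,u_{k-l}$,
\begin{equation}\label{eq_target}
2^l\sum_{i=1}^m\ \sum_{\alpha\in\{1,\dots,n\}^l}\Bigl(f_i^\tp\bigl(e_{\alpha_1}\otimes\dots\otimes e_{\alpha_l}\otimes\hat u_1\otimes\dots\otimes\hat u_{k-l}\bigr)\Bigr)^2\le m .
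\end{equation}
Each expression being squared is symmetric and multi-affine in the $u_t$. When all $u_t$ equal $u$, its value is $\partial_\alpha q_i(u)/c_l$, where $\partial_\alpha=\partial_{\alpha_1}\cdots\partial_{\alpha_l}$ and $c_l=k(k-1)\cdots(k-l+1)$. A symmetric multi-affine function is determined by its diagonal values. In particular, polynomials of degree less than $l$ contribute nothing.

Fix a degree $j$ with $l\le j\le j_*$, and let $m_j$ be the number of $q_i$ of that degree. Let $P(u)$ be the vector with entries $\partial_\alpha q_i(u)$, over all $\alpha$ and these $i$. By rotation invariance, $|P|$ is constant on the unit sphere. A homogeneous harmonic polynomial $q$ of degree $s$ satisfies $\int|\nabla q|^2=s(2s+n-2)\int q^2$ on the sphere, and its partial derivatives are again harmonic. Applying this $l$ times gives, for $|u|=1$,
\[
|P(u)|^2=m_j\prod_{t=0}^{l-1}(j-t)\bigl(2(j-t)+n-2\bigr)\le m_j2^{-l}c_l^2 ,
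\]
where we used $2(j-t)\le2(j-t)+n-2\le k-t$.

The polynomial $P$ is homogeneous of degree $j-l$. By Theorem \ref{thm_banach}, its symmetric $(j-l)$-linear form obeys the same bound on unit vectors. The multi-affine function of $u_1,\dots,u_{k-l}$ with diagonal $P$ is the average of this form over all subsets of $j-l$ arguments, so it obeys the bound too. Thus degree $j$ contributes at most $m_j$ to the left side of \eqref{eq_target}. Summing over $j$ proves the lemma.
\end{proof}

Suppose that a proper strategy guarantees regret $\log c$. When Reality stores all the systems, the strategy produces a mixture of products $\omega_T$ with $\rho_y^{\otimes T}\le c\,\omega_T$ for all $|y|\le1$. Trace out the last system if $T$ is odd, and conjugate by $W^{\otimes k}$. For every unit vector $y$, we get
\[
(\hat y\hat y^\tp)^{\otimes k}\le c\,\tilde\omega .
\]
Test this inequality on $f_y\coloneqq\sum_iq_i(y)f_i$. Since $f_y^\tp\hat y^{\otimes k}=m$, we obtain $m^2\le c\,f_y^\tp\tilde\omega f_y$. Averaging over $y$ and using orthonormality and Lemma \ref{lem_harmonic},
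\[
m^2\le c\sum_if_i^\tp\tilde\omega f_i\le cm .
\]
So $c\ge m$, and \eqref{eq_m} proves Theorem \ref{thm_proper}. \qed

\appendix

\section{Results from Quantum Information and Convex Geometry}\label{app_tools}

\begin{theorem}[Fuchs and Caves \cite{FC}]\label{thm_fc}
For any two states,
\[
b(\rho,\sigma)^2=\max\sum_k\Bigl(\sqrt{\tr(E_k\rho)}-\sqrt{\tr(E_k\sigma)}\Bigr)^2,
\]
where the maximum is over finite POVMs $(E_k)$.
\end{theorem}

It follows that $b$ is a metric, that $b^2$ is jointly convex, and that $b(\rho,\sigma)^2\le\|\rho-\sigma\|_1\le2b(\rho,\sigma)$. By its definition, the fidelity is multiplicative under tensor products.

\begin{theorem}[Barnum and Knill \cite{BarnumKnill}]\label{thm_pgm}
For any states $\tau_1,\dots,\tau_N$, there is a POVM $(E_i)$ with $\sum_i\tr(E_i\tau_i)\ge N-\sum_{i\ne j}F(\tau_i,\tau_j)$.
\end{theorem}

\begin{theorem}[Burns, Levenberg, Ma'u, and R\'ev\'esz {\cite[Theorems 1.1 and 4.1]{BLMR}}]\label{thm_blmr}
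Let $\Theta\subset\R^n$ be a convex body. For every interior point $x$, the set $V_x$ of Section \ref{sec_finite} is an origin-symmetric convex body, and
\[
\int_\Theta n!\,\vol(V_x^\circ)\du x=(2\pi)^n .
\]
\end{theorem}

In the notation of \cite{BLMR}, $V_x$ is the unit ball of the norm $\delta_B(x,\cdot)=1/b^*(x,\cdot)$. The integrand is the density of the Monge--Amp\`ere measure of the extremal function of $\Theta$. That measure has total mass $(2\pi)^n$ and no mass on the boundary.

\begin{theorem}[Rogers and Shephard \cite{RS}; Kuperberg \cite{Kuperberg}]\label{thm_volume}
Every convex body $B\subset\R^n$ satisfies $\vol(B-B)\le4^n\vol B$. Every origin-symmetric convex body $C\subset\R^n$ satisfies $\vol(C)\vol(C^\circ)\ge\pi^n/n!$.
\end{theorem}

\begin{theorem}[Banach \cite{Banach}]\label{thm_banach}
Let $P$ be a symmetric multilinear map between Euclidean spaces. For all unit vectors $u_1,\dots,u_s$,
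\[
|P(u_1,\dots,u_s)|\le\max_{|u|=1}|P(u,\dots,u)| .
\]
\end{theorem}

The vector-valued statement follows from the scalar one by taking inner products with unit vectors.

\section{Deferred Proofs}

\subsection{Proof of Lemma \ref{lem_morse}}\label{app_morse}

By Taylor's theorem, uniformly for $x\in Q$,
\[
\phi(x+w)=\phi(x)+2\re s_x(w)+w^*\Lambda(x)w+O(|w|^3),
\]
where $s_x$ is a holomorphic polynomial with $s_x(0)=0$. Let $E=\{w:w^*\Lambda(x)w\le T^{-3/4}\}$. For large $T$, we have $x+E\subset W$, and $T|w|^3=O(T^{-1/8})$ on $E$.

The function $f(x+w)\eu^{-Ts_x(w)}$ is holomorphic in $w$. Apply the sub-mean value inequality to its squared norm on each level set of $w^*\Lambda(x)w$, and integrate. This gives
\begin{align*}
|f(x)|^2\int_E\eu^{-Tw^*\Lambda(x)w}\du w&\le\int_E|f(x+w)|^2\,\eu^{-2T\re s_x(w)-Tw^*\Lambda(x)w}\du w\\
&\le\eu^{T\phi(x)+O(T^{-1/8})}\int_W|f|^2\eu^{-T\phi}.
\end{align*}
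The integral on the left is $(1-o(1))(\pi/T)^n/\det\Lambda(x)$. None of the error terms depends on $f$ or $x$. For each of the finitely many remaining $T$, the sub-mean value inequality on a small ball gives the claim with some finite $\varepsilon_T$. \qed

The resulting prior in Section \ref{sec_exact} lives on an enlargement of the model. In the classical setting, Takeuchi and Barron \cite{TB} also enlarged the model, by exponential tilting, to attain the constant term in \eqref{eq_rissanen}.

\subsection{Proof of Proposition \ref{prop_full}}\label{app_full}

Work in an eigenbasis of $\rho$, with matrix units $E_{ij}$. Let $X^0$ consist of $d-1$ centered real diagonal matrices that are orthonormal for $(X,Y)\mapsto\tr(\rho XY)$, followed by
\[
\frac{E_{ij}+E_{ji}}{\sqrt{2\lambda_i}}\qquad\text{and}\qquad\frac{\iu(E_{ij}-E_{ji})}{\sqrt{2\lambda_i}}\qquad\text{for }i<j .
\]
The matrix $Z(X^0)$ is block diagonal. It has an identity block of size $d-1$ and a $2\times2$ block for each pair $i<j$. The latter has eigenvalues $1$ and $\lambda_j/\lambda_i$, with eigenvectors of the form $(1,\pm\iu)$. Hence
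\[
I_{d-1}\oplus\tfrac12(I+\iu A)\le Z(X^0)\le I
\]
for a real antisymmetric orthogonal matrix $A$. So $X^0$ is feasible.

Each pair $i<j$ contributes $1/\lambda_i$ to $|\det\Phi(X^0)|$. The diagonal part contributes the square root of the determinant of the form $\sum_iv_i^2/\lambda_i$ on $\{\sum_iv_i=0\}$, which is $(d\,\lambda_1\cdots\lambda_d)^{-1/2}$. Thus $X^0$ attains the stated value.

The tuple $X^0$ is a basis of the centered Hermitian matrices. A centered maximizer therefore has the form $X^0C$ with $C$ real and invertible, and $V\coloneqq(CC^\tp)^{-1}\ge Z(X^0)$. It remains to show that $\det V\ge1$.

Let $V_2$ be the diagonal block of $V$ belonging to the pairs. Since $V\ge I_{d-1}\oplus0$, the Schur complement of $V_2$ is at least $I$, so $\det V\ge\det V_2$. Since $V_2$ is real, $2V_2-I\ge\pm\iu A$. Hence $2V_2-I$ is positive definite, with determinant at least $|\det A|=1$. Concavity of $\log\det$ gives $\det V_2\ge1$.

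For $d=2$, the state with eigenvalues $p\ge1-p$ is at Hilbert--Schmidt distance $(2p-1)/\sqrt2$ from $I/2$. In polar coordinates, and then with $p=\cos^2\theta$,
\[
\int h=2\pi\int_{1/2}^1\frac{(2p-1)^2}{p\sqrt{p(1-p)}}\du p=4\pi\int_0^{\pi/4}\bigl(4\cos^2\theta-4+\sec^2\theta\bigr)\du\theta=2\pi(4-\pi).
\]
Theorem \ref{thm_exact} gives the formula for $R_T(\D_2)$. \qed

\subsection{Tightness for Diagonal States}\label{app_simplex}

Let $\K$ be the class of diagonal states in $\D_{n+1}$. Comparing diagonal entries in \eqref{eq_value} gives
\[
S_T(\K)\ge\sum_{k_0+\dots+k_n=T}\frac{T!}{T^T}\prod_{i=0}^n\frac{k_i^{k_i}}{k_i!}.
\]
We have $\sqrt{k+1}\le k!\,(\eu/k)^k\le\eu\sqrt{k+1}$ for all $k\ge0$. Together with the inequality of arithmetic and geometric means, this shows that each term is at least $\eu^{-n-1}(1+T/n)^{-n/2}$. There are $\binom{T+n}n\ge(1+T/n)^n$ terms. Hence
\[
R_T(\K)\ge\frac n2\log\Bigl(1+\frac Tn\Bigr)-n-1 .
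\]

\end{document}
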